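# The Parallel Splitting Augmented Lagrangian Method Beats the $O(1/t)$ Nonergodic Rate by a Power on Most Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared residual of the parallel splitting augmented Lagrangian method (PSALM) is known to be $o(1/t)$ after $t$ iterations. We show that it is smaller by a power of $t$ on most time scales. Consider any two-block convex program with a saddle point and $\ell\ge2$ linear constraints, and put $m=\lfloor\ell/2\rfloor$. Let the step size $\alpha$ and the proximal parameter $\nu$ satisfy $0<\alpha<2\min\{1,\nu\}$. If $p>1$ and $(p-1)(1+p^m)\le1$, the rate $t^{-p}$ holds on a set of iterations of lower logarithmic density at least $p^{-m}$. This density is best possible. We also show that the supremum of the exponents attained infinitely often on every such problem is $1+(\ln m+1)/m+O(m^{-2}\ln^2m)$ as $m\to\infty$. No smoothness, strong convexity, or error bound is assumed.

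## 1. Introduction

Low-rank and sparse matrix decomposition [1], like many other models in imaging and statistics, leads to the program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$

where $A_i\in\mathbb R^{\ell\times n_i}$, $b\in\mathbb R^\ell$, and the sets $\mathcal X_i$ and functions $\theta_i:\mathcal X_i\to\mathbb R$ are convex. For a penalty $\beta>0$, let

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^\top(A_1x_1+A_2x_2-b)+\tfrac\beta2\|A_1x_1+A_2x_2-b\|^2 .$$

The augmented Lagrangian method [2] minimizes this function over both blocks jointly. Minimizing over the blocks in parallel is cheaper, but may diverge [3]. The PSALM of Liu, Duan, and Wang [4] adds proximal terms of weight $\nu$ and uses a dual step size $\alpha<2\nu/(1+\nu)$. They establish convergence with ergodic and nonergodic $O(1/t)$ rates. Their nonergodic estimate [4, Theorem 3] is equivalent to

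$$s_t^2\le CD^2/t,\tag{2}$$

where $s_t$ is the length of step $t$ and $D$ is the initial distance to a saddle point, both defined in (5) below.

Several refinements are known. Deng et al. [5] obtain $o(1/t)$ for proximal Jacobian schemes. He, Ma, and Yuan [6] allow $0<\alpha<2\min\{1,\nu\}$. The scheme is also a Chambolle–Pock iteration with extrapolation parameter $1/\alpha$, whose admissible parameters are studied in [7, 8]. For the order of the rate, there are two well-known obstacles for methods of this type. Gu and Yang [9] show that $1/t$ is exact for the proximal point method in the plane, using an example that depends on $t$. Davis and Yin [10] show that a fixed Douglas–Rachford example can stay above $t^{-p}$ for any given $p>1$, but their example is infinite dimensional.

Neither obstacle describes a fixed problem with finitely many constraints, which is the setting of (1). Finite dimension is known to help for convex gradient flows, whose bounded orbits have finite length [11]. That argument relies on self-contractedness, which rotating primal-dual orbits lack.

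In this paper we improve (2) for the unmodified PSALM on the parameter range of [6]. Throughout, $\ell\ge2$ and $m=\lfloor\ell/2\rfloor$. Set

$$\mathcal T_p=\{t\ge1: s_t^2\le D^2t^{-p}\},\qquad \underline d(\mathcal T)=\liminf_{N\to\infty}\frac1{\ln N}\sum_{t\in\mathcal T,\ t\le N}\frac1t,$$

$$\underline p_m=\min_{q\ge1}\frac{2+q^{m+1}}{1+q^m},\qquad \overline p_m=\frac{(m+1)^{1+1/m}}m .$$

For every problem (1) with a saddle point we prove the following.

1. For $0<\varepsilon\le1$, the bound $s_t^2\le\varepsilon D^2/t$ holds outside $m+1$ intervals, each with endpoint ratio polynomial in $\ell/\varepsilon$ (Theorem 1).
2. If $p>1$ and $(p-1)(1+p^m)\le1$, then $\underline d(\mathcal T_p)\ge p^{-m}$. The density remains positive for $1<p<\underline p_m$ (Theorem 2).

Theorem 3 shows that $p^{-m}$ is optimal and that $\mathcal T_p$ can be finite when $p>\overline p_m$. The two thresholds differ by $O(m^{-2}\ln m)$. Exceptional iterations are therefore unavoidable, and we do not claim a better worst-case iteration count for a single prescribed tolerance.

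The idea is that a run with a large residual must oscillate. Convexity forces oscillations on different time scales into almost orthogonal planes of $\mathbb R^\ell$, and there is room for only $m$ such planes.

Section 2 states the algorithm and proves the rates. Section 3 constructs the extremal problems, and Section 4 concludes.

## 2. Algorithm and Convergence Results

**Algorithm 1** (PSALM [4], with the parameter range of [6]).

*Step 1.* Choose $w^0=(x_1^0,x_2^0,\lambda^0)$, $\beta>0$, $\nu>0$, and $0<\alpha<2\min\{1,\nu\}$.

*Step 2.* For $k=0,1,\dots$, compute

$$\begin{cases}x_1^{k+1}\in\arg\min_{x_1\in\mathcal X_1}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac{\nu\beta}2\|A_1(x_1-x_1^k)\|^2,\\[2pt] x_2^{k+1}\in\arg\min_{x_2\in\mathcal X_2}\ \mathcal L_\beta(x_1^k,x_2,\lambda^k)+\frac{\nu\beta}2\|A_2(x_2-x_2^k)\|^2,\\[2pt] \lambda^{k+1}=\lambda^k-\alpha\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b).\end{cases}\tag{3}$$

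**Assumption 1.** The Lagrangian of (1) has a saddle point $w^*=(x_1^*,x_2^*,\lambda^*)$, and the minima in (3) are attained.

Attainment is automatic when the data are closed and the $A_i$ have full column rank. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\nu$ and may change from line to line. Put $a=1+\nu$ and

$$u_i^k=A_i(x_i^k-x_i^*),\quad y^k=\frac{\lambda^k-\lambda^*}\beta,\quad r^k=u_1^k+u_2^k,\quad g_i^k=y^k-r^k-a(u_i^{k+1}-u_i^k).$$

Then $y^{k+1}=y^k-\alpha r^{k+1}$. The functions

$$F_i(x_i)=\beta^{-1}\big[\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,A_i(x_i-x_i^*)\rangle\big]$$

are nonnegative, and the optimality conditions of (3) read

$$F_i(x_i)\ge F_i(x_i^{k+1})+\langle g_i^k,\ A_i(x_i-x_i^*)-u_i^{k+1}\rangle\qquad(x_i\in\mathcal X_i).\tag{4}$$

For $z=(u_1,u_2,y)$ define

$$\begin{gathered}\|z\|_H^2=a\|u_1\|^2+a\|u_2\|^2-\tfrac\alpha2\|u_1+u_2\|^2+\tfrac1\alpha\|y\|^2,\\ s_k=\|z^{k+1}-z^k\|_H,\qquad D=\|z^0\|_H.\end{gathered}\tag{5}$$

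Since $\alpha<a$, this norm is equivalent to the Euclidean norm with constants $c,C$. The quantity estimated in [4, Theorem 3] lies between $c\beta s_t^2$ and $C\beta s_t^2$.

Let $S$ be the shift of sequences, $(Sv)^k=v^{k+1}$, and let $\Delta=S-1$. The first lemma is a form of the contraction estimates behind [6, 7].

**Lemma 1.** *Let a tilde denote the difference of two runs of (3). Then*

$$\|\tilde z^k\|_H^2-\|\tilde z^{k+1}\|_H^2=2\sum_{i=1}^2\langle\tilde g_i^k,\tilde u_i^{k+1}\rangle+Q_k,\tag{6}$$

*where both inner products are nonnegative and $c\|\Delta\tilde z^k\|_H^2\le Q_k\le C\|\Delta\tilde z^k\|_H^2$. Consequently, $\|z^k\|_H$ and $s_k$ are nonincreasing, and*

$$\sum_{k\ge0}s_k^2\le CD^2,\qquad \sum_{k\ge T}\|\Delta^2z^k\|_H^2\le Cs_T^2,\qquad \|r^k\|\le Cs_k.\tag{7}$$

*Proof.* We omit the tildes. We have

$$\sum_i\langle g_i^k,u_i^{k+1}\rangle=\langle y^k-r^k,r^{k+1}\rangle-a\sum_i\langle\Delta u_i^k,u_i^{k+1}\rangle,$$

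$$2\langle y^k,r^{k+1}\rangle=\alpha^{-1}(\|y^k\|^2-\|y^{k+1}\|^2)+\alpha\|r^{k+1}\|^2 .$$

Expanding the remaining products gives (6) with

$$Q_k=a\sum_i\|\Delta u_i^k\|^2-\frac{2+\alpha}4\|\Delta r^k\|^2+\frac{2-\alpha}4\|r^{k+1}+r^k\|^2 .$$

The first two terms sum to at least $(\nu-\alpha/2)\sum_i\|\Delta u_i^k\|^2$. Also, $r^{k+1}+r^k=-2\Delta y^k/\alpha-\Delta r^k$. These facts give the bounds on $Q_k$. Adding (4) for the two runs gives $\langle\tilde g_i^k,\tilde u_i^{k+1}\rangle\ge0$.

Now compare the given run with the constant run $w^*$ and with its own shift. This proves the monotonicity statements and the two sums in (7). Finally, $r^k=-\Delta y^k/\alpha-\Delta r^k$. □

**Remark 1.** Lemma 1 gives (2). By (4) and (6), $0\le\sum_iF_i(x_i^{t+1})\le Ds_t$. Writing $\theta=\theta_1+\theta_2$, we obtain

$$|\theta(x^{t+1})-\theta(x^*)|\le(\beta D+C\|\lambda^*\|)s_t,\qquad\|A_1x_1^{t+1}+A_2x_2^{t+1}-b\|\le Cs_t .$$

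Thus every upper bound on $s_t$ also controls the objective error and the infeasibility of the last iterate.

If $D=0$ there is nothing to prove. In the remaining lemmas and proofs of this section we rescale so that $D=1$.

**Lemma 2.** *For $i=1,2$ and every integer $n$,*

$$\sum_{j,k\ge0,\ j-k=n}|\langle g_i^j,u_i^{k+1}\rangle|\le3.\tag{8}$$

*Proof.* Put $\gamma_k=\langle g_i^k,u_i^{k+1}\rangle$ and $\mu_{jk}=\langle g_i^j-g_i^k,u_i^{j+1}-u_i^{k+1}\rangle\ge0$. Testing (4) with $x_i^*$ gives $0\le F_i(x_i^{k+1})\le\gamma_k$. Testing (4) at step $j$ with $x_i^{k+1}$ then gives $\langle g_i^j,u_i^{k+1}\rangle\le\gamma_j+\gamma_k$. The same bound with $j$ and $k$ exchanged yields

$$\langle g_i^j,u_i^{k+1}\rangle=\gamma_j+\gamma_k-\mu_{jk}-\langle g_i^k,u_i^{j+1}\rangle\ge-\mu_{jk}.$$

By (6), $\sum_k\gamma_k\le\frac12$ and $\sum_{j-k=n}\mu_{jk}\le\frac12\|z^{|n|}-z^0\|_H^2\le2$. □

Fix a parameter $\Lambda\ge\ell$, and write $X\lesssim Y$ for $X\le\Lambda^CY$. Call an integer $T\ge1$ *admissible* if

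$$s_T\le\Lambda s_{2T},\qquad Ts_T^2\ge2^{-\Lambda},\qquad T^{3/2}s_T^2\ge\Lambda^K.\tag{9}$$

Here $K=K(\alpha,\nu)$ is taken large enough for the next two proofs. The exponents hidden in $\lesssim$ do not depend on $K$.

To isolate one time scale, we use the moving average and the Haar filter

$$M_h=\frac1h\sum_{n=0}^{h-1}S^n,\qquad P_h=(S^h-1)M_h=2(M_{2h}-M_h).$$

The absolute values of the coefficients sum to $2$ for $P_h$, and to $4/h$ for $\Delta P_h=(S^h-1)^2/h$. Let $Z,U_i,Y,R,G_i$ be the images of $z,u_i,y,r,g_i$ under $P_h$. Then

$$R=U_1+U_2,\qquad G_i=Y-R-a\Delta U_i,\qquad \Delta Y=-\alpha SR.\tag{10}$$

With $s=s_T$, Lemma 1 gives at every index $k\ge T$

$$\|Z\|\le Chs,\qquad\|\Delta Z\|+\|R\|\le Cs,\qquad\|\Delta^2Z\|+\|\Delta R\|\le Cs/h.\tag{11}$$

**Lemma 3.** *Let $T$ be admissible, let $s=s_T$, and let $\mathbb E$ denote the average over $T\le k<2T$. There is an integer $h=h(T)\ge1$ such that*

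$$\sqrt T\lesssim h\lesssim\frac1s,\qquad \frac1h+\frac hT+\frac1{hTs^2}\lesssim\Lambda^{-K},\tag{12}$$

$$\mathbb E\|\Delta U_1\|^2\gtrsim s^2,\qquad\mathbb E\|\Delta Y\|^2\gtrsim s^2.\tag{13}$$

*Proof.* Write $[v]=(\mathbb E\|v^k\|_H^2)^{1/2}$. By (9), $[\Delta z]\ge s/\Lambda$. By (7), $[S^n\Delta^2z]\le Cs/\sqrt T$ for all $n\ge0$. Since $M_h\Delta=(S^h-1)/h$ and $\|z^k\|_H\le1$, we get

$$[(M_h-1)\Delta z]\le C(h-1)s/\sqrt T,\qquad[M_h\Delta z]\le2/h .$$

Let $h_-$ be the largest power of two for which the first bound is at most $s/(4\Lambda)$. Let $h_+$ be the smallest power of two for which the second bound is at most $s/(4\Lambda)$. Then $h_-\ge c\sqrt T/\Lambda$ and $h_+\le16\Lambda/s$. Moreover, $[M_{h_-}\Delta z]\ge3s/(4\Lambda)$, so $h_-<h_+$.

By (9), $\log_2(h_+/h_-)\le C\Lambda$. Telescoping $M_{2h}-M_h$ therefore gives a power of two $h\in[h_-,h_+)$ with

$$[\Delta Z]\ge cs/\Lambda^2.\tag{14}$$

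The first part of (12) follows. Since $Ts^2\le C$, condition (9) implies $\sqrt T\ge c\Lambda^K$ and $Ts\ge c\Lambda^K$. Together with (9), this gives the second part.

It remains to show that the primal and dual variables share the energy in (14). By (10),

$$\sum_i\langle G_i,\Delta U_i\rangle=\Delta\langle Y,R\rangle+\frac1\alpha\|\Delta Y\|^2-\langle R,\Delta R\rangle-a\sum_i\|\Delta U_i\|^2 .$$

Expanding the filters and using (8), the average of the left side is at most $C/(hT)$ in absolute value. The first term on the right telescopes, so its average is $O(hs^2/T)$. By (11), both $\langle R,\Delta R\rangle$ and $\|\Delta U_2\|^2-\|\Delta U_1\|^2$ are $O(s^2/h)$. Hence

$$\Big|\frac1\alpha\mathbb E\|\Delta Y\|^2-2a\,\mathbb E\|\Delta U_1\|^2\Big|\le Cs^2\Big(\frac1{hTs^2}+\frac hT+\frac1h\Big)\lesssim\Lambda^{-K}s^2 .$$

For large $K$, this estimate and (14) imply (13). □

The next lemma is where the number of constraints enters.

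**Lemma 4.** *Among any admissible integers $T_0<\dots<T_m$ there is a pair $T_i<T_j$ with*

$$h(T_j)\lesssim\max\Big\{h(T_i),\ \frac1{T_i\,s_{T_i}s_{T_j}}\Big\}.\tag{15}$$

*Proof.* Let $T\le T'$ be admissible, and mark the objects attached to $T'$ with primes. Evaluate unprimed and primed sequences at independent uniform indices $k\in[T,2T)$ and $k'\in[T',2T')$. This rectangle meets fewer than $2T'$ diagonals. Thus (8) gives, for all $n,n'\ge0$,

$$\mathbb E|\langle g_i^{k+n},u_i^{k'+n'}\rangle|\le6/T,\qquad\mathbb E|\langle g_i^{k'+n'},u_i^{k+n}\rangle|\le6/T.\tag{16}$$

By (10) and (11), $\Delta Y=\Delta G_1+O(s/h)$, and similarly with primes. Expanding the filters and using (16), we obtain

$$\frac{\mathbb E|\langle\Delta Y,\Delta U_1'\rangle|+\mathbb E|\langle\Delta Y',\Delta U_1\rangle|}{ss'}\le C\Big(\frac1{Tss'hh'}+\frac1h+\frac1{h'}\Big).\tag{17}$$

Relations (10) and (11) also give

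$$\begin{aligned}\sum_i\langle\Delta G_i',SU_i\rangle&=\langle\Delta Y'-\Delta R',SR\rangle-a\sum_i\langle\Delta^2U_i',SU_i\rangle\\&=-\alpha^{-1}\langle\Delta Y',\Delta Y\rangle+O(ss'h/h'),\\[4pt] \sum_i\langle G_i,\Delta U_i'\rangle&=\langle Y-R,\Delta R'\rangle-a\sum_i\langle\Delta U_i,\Delta U_i'\rangle\\&=-2a\langle\Delta U_1,\Delta U_1'\rangle+O\big(ss'(h/h'+1/h)\big).\end{aligned}$$

By (16), both left sides have mean absolute value at most $C/(Th')$. Therefore, for $X\in\{\Delta U_1/s,\Delta Y/s\}$ and $X'\in\{\Delta U_1'/s',\Delta Y'/s'\}$,

$$\mathbb E|\langle X,X'\rangle|\le C\Big(\frac1{Tss'h'}+\frac h{h'}+\frac1h\Big).\tag{18}$$

Take these two random vectors for each of $T_0,\dots,T_m$, with all indices independent. We obtain $n=2m+2>\ell$ vectors $X_e$ in $\mathbb R^\ell$. By (11) and (13), $\|X_e\|\le C$ and $\mathbb E\|X_e\|^2\gtrsim1$.

We use the trace argument of Welch [12]. The matrices $\Sigma_e=\mathbb E[X_eX_e^\top]/\mathbb E\|X_e\|^2$ are positive semidefinite with trace one, so

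$$n^2\le\ell\operatorname{tr}\Big[\Big(\sum_e\Sigma_e\Big)^2\Big]\le\ell n+\ell n(n-1)\max_{e\ne f}\operatorname{tr}(\Sigma_e\Sigma_f).$$

Hence some pair $e\ne f$ satisfies

$$\frac1{\ell(\ell+1)}\le\operatorname{tr}(\Sigma_e\Sigma_f)=\frac{\mathbb E\langle X_e,X_f\rangle^2}{\mathbb E\|X_e\|^2\,\mathbb E\|X_f\|^2}\lesssim\mathbb E|\langle X_e,X_f\rangle| .$$

As $\ell\le\Lambda$, we have $\mathbb E|\langle X_e,X_f\rangle|\gtrsim1$. For large $K$, (12) and (17) show that the two vectors cannot belong to the same $T_j$. We may thus apply (18), in which the term $1/h$ is negligible by (12). This proves (15). □

**Theorem 1** (refined nonergodic bound). *Let Assumption 1 hold, and let the iterates be generated by Algorithm 1. There is $C=C(\alpha,\nu)$ such that, for every $0<\varepsilon\le1$,*

$$s_t^2\le\varepsilon D^2/t$$

*for all $t\ge1$ outside at most $m+1$ intervals of the form $[t_j,(\ell/\varepsilon)^Ct_j]$. In particular, $\sum_{t\ge1}t^{-1}(ts_t^2)^\kappa<\infty$ for every $\kappa>0$.*

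*Proof.* Call $t$ exceptional if $ts_t^2>\varepsilon$. For exceptional $t\ge2$ and $T=\lfloor t/2\rfloor$, we have

$$\varepsilon/3\le Ts_{2T}^2\le Ts_T^2\le C.$$

Take $\Lambda=(\ell/\varepsilon)^{C_1}$ with $C_1$ large. Then the first two conditions in (9) hold. The third holds once $t>\Lambda^{C_2}$ with $C_2$ large, and then $\sqrt t\lesssim h(T)\lesssim\sqrt t$.

Suppose that $[1,\Lambda^{C_2}]$ and $m$ further intervals of ratio $\Lambda^{C_2}$ cannot cover the exceptional integers. Then there are exceptional $t_0,\dots,t_m$ with $t_0>\Lambda^{C_2}$ and $t_{j+1}>\Lambda^{C_2}t_j$. Lemma 4 gives $i<j$ with

$$\sqrt{t_j}\lesssim\max\{\sqrt{t_i},\sqrt{t_j/t_i}\}\le\Lambda^{-C_2/2}\sqrt{t_j}.$$

This is impossible for large $C_2$.

For the last claim, the sum of $1/t$ over $\{t:ts_t^2>2^{-n}\}$ is at most $C\ell(n+\ln\ell)$. Since $ts_t^2$ is bounded, summing these bounds with weights $2^{-n\kappa}$ completes the proof. □

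The classical estimate in (7) is the case $\kappa=1$. To obtain power rates with the optimal density, we need a lemma about intervals. Each of its two hypotheses on $p$ implies $p<3/2$.

**Lemma 5.** *Let $p>1$ and $0<\tau_1\le\eta_1\le\tau_2\le\dots\le\tau_n\le\eta_n\le1$, with $\eta_j\le p\tau_j$. Suppose that any $m+1$ indices contain a pair $i<j$ with*

$$p\tau_j-\eta_j\ge(2-p)\tau_i.\tag{19}$$

*Put $\Gamma=1-\sum_j(\eta_j-\tau_j)$.*

*(i) If $(p-1)(1+p^m)\le1$, then $\Gamma\ge p^{-m}$.*

*(ii) If $p<\underline p_m$, then $\Gamma\ge\sigma$ for some $\sigma=\sigma(m,p)>0$.*

*Proof.* Write $i\prec j$ if $i<j$ and (19) holds. This relation is transitive because the $\tau_j$ are nondecreasing. Its antichains have at most $m$ elements. By Dilworth's theorem [13], a finite partial order with this property splits into at most $m$ chains. Fix such a splitting.

(i) Put $c_j=\eta_j-\tau_j$, $d_j=p\tau_j-\eta_j\ge0$, and $\vartheta=(p-1)/(2-p)$. The hypothesis says $\vartheta p^m\le1$. If $i\prec j$, then

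$$c_i+d_i=(p-1)\tau_i\le\vartheta d_j.$$

Since $\vartheta\le1$, induction shows that the intervals preceding $j$ in its chain have total length at most $\vartheta d_j$.

Let $j_1<\dots<j_v$, $v\le m$, be the last elements of the chains. Define

$$B_0=\Gamma+\vartheta\sum_ed_{j_e},\qquad B_e=B_{e-1}+c_{j_e}.$$

The number $B_0$ bounds the measure of the part of $[0,1]$ outside these $v$ intervals. Hence $B_v\ge1$ and $\tau_{j_e}\le B_{e-1}$. The latter gives $B_e\le pB_{e-1}-d_{j_e}$. Therefore

$$1\le B_v\le p^mB_0-\sum_ed_{j_e}\le p^m\Gamma .$$

(ii) The hypothesis gives $q^m(p-q)<2-p$ on $[1,p]$. By compactness, there is a real $m'>m$ with $q^{m'}(p-q)\le2-p$ on $[1,p]$. Put $q_j=\eta_j/\tau_j$. Then $i\prec j$ implies $q_j^{m'}\le\tau_j/\tau_i$.

For $0<\sigma<1$, the members of one chain with $\tau_j\ge\sigma$ thus satisfy $\sum\ln q_j\le\ln p+\ln(1/\sigma)/m'$. At most one further interval straddles $\sigma$. So the covered part of $[\sigma,1]$ has $d\tau/\tau$-measure at most

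$$(m+1)\ln p+(m/m')\ln(1/\sigma).$$

For small $\sigma=\sigma(m,p)$, this is at most $\ln(1/\sigma)-1$. The uncovered part then has Lebesgue measure at least $\sigma$. □

**Theorem 2** (power rates). *Let Assumption 1 hold, let the iterates be generated by Algorithm 1, and let $p>1$.*

*(i) If $(p-1)(1+p^m)\le1$, then $\underline d(\mathcal T_p)\ge p^{-m}$.*

*(ii) If $p<\underline p_m$, then $\underline d(\mathcal T_p)\ge\sigma(m,p)>0$.*

*Proof.* Fix $0<\delta<1$. Let $N\to\infty$ along a sequence attaining the lower limit in $\underline d(\mathcal T_p)$, and take $\Lambda=\exp\sqrt{\ln N}$. Let $\mathcal B$ be the set of integers in $[N^\delta,N]\setminus\mathcal T_p$.

First remove from $\mathcal B$ all $T$ with $s_T>\Lambda s_{2T}$. The residual is nonincreasing and lies in $[1/N,2]$ on $\mathcal B$. Hence a greedy choice covers the removed integers by $O(\sqrt{\ln N})$ intervals $[T,2T)$, and their reciprocals sum to $o(\ln N)$. Since $p<3/2$, all remaining elements are admissible for large $N$.

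For such an element put $\tau=\ln T/\ln N$ and $\eta=2\ln h(T)/\ln N$. Recall that $s_T>T^{-p/2}$. With $\epsilon=C/\sqrt{\ln N}$, the bounds (12) and (15) imply, respectively,

$$\tau-\epsilon\le\eta\le p\tau+\epsilon,\qquad\eta_j\le\max\{\eta_i,\ p\tau_j-(2-p)\tau_i\}+\epsilon.\tag{20}$$

Select the least remaining element. After selecting the $j$th, select the least one with $\tau>\eta_j+2\epsilon$, and continue while possible. The intervals $[\tau_j,\eta_j+2\epsilon]$ cover all remaining values of $\tau$, and $\eta_{j+1}>\eta_j+\epsilon$. The first alternative in the maximum is thus excluded. By Lemma 4, any $m+1$ selected indices contain $i<j$ with

$$(2-p)\tau_i\le p\tau_j-\eta_j+\epsilon\le(p-1)\tau_j+2\epsilon.\tag{21}$$

Applied to $m+1$ consecutive indices, this gives

$$(p-1)(\tau_{e+m}-\tau_e)\ge(3-2p)\delta-2\epsilon.$$

So the number of selected elements is bounded independently of $N$.

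Pass to a subsequence on which this number is constant and all $\tau_j,\eta_j$ converge. If the last limiting $\eta_j$ exceeds $1$, replace it by $1$. By (20) and (21), the limits satisfy the hypotheses of Lemma 5. The covering gives $\underline d(\mathcal T_p)\ge\Gamma-\delta$. Apply Lemma 5 and let $\delta\downarrow0$. □

**Remark 2.** Letting $p\downarrow1$ in (i) shows that, for every $\kappa>0$, the bound $s_t^2\le D^2/(t\ln^\kappa t)$ holds on a set of logarithmic density one.

## 3. Sharpness Results

We now construct slow problems for arbitrary parameters allowed in Algorithm 1. Pairs of lines at a small angle are the usual source of slow convergence, and [10] places infinitely many such pairs in orthogonal planes. Here one plane is reused at successively smaller scales.

### 3.1. A Planar Example

**Example 1.** Let $\frac14\ge\phi_1\ge\phi_2\ge\dots>0$, $L_1=1$, and $L_{n+1}=\phi_nL_n$. Define the convex Lipschitz function

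$$f(\xi,\zeta)=\sum_{n\ge1}L_n\max\{|\zeta-\phi_n\xi|-\phi_nL_{n+1},\,0\}.\tag{22}$$

In (1), take $\mathcal X_i=\mathbb R^2$, $A_1=I$, $A_2=-I$, $b=0$, $\theta_1(\xi,\zeta)=\beta f(\xi,\zeta)$, and $\theta_2(\xi,\zeta)=\beta f(\xi,-\zeta)$. Then $w^*=0$ is a saddle point.

The iteration preserves states of the form $x_1=(\xi,\zeta)$, $x_2=(\xi,-\zeta)$, $\lambda=\beta(0,y)$. On these states it reads

$$\begin{gathered}g=(g_\xi,g_\zeta):=\big(-a(\xi^+-\xi),\ y-2\zeta-a(\zeta^+-\zeta)\big)\in\partial f(\xi^+,\zeta^+),\\ y^+=y-2\alpha\zeta^+.\end{gathered}\tag{23}$$

**Lemma 6.** *If $\phi_1$ is small enough in terms of $\alpha$ and $\nu$, there is a starting point for Example 1 such that, for all $n\ge1$,*

$$s_t\ge c\,\phi_1\phi_2\cdots\phi_n\qquad\text{whenever }t\le c\,\phi_n^{-2}.\tag{24}$$

*Proof.* *Step 1: the dynamics at scale $L_n$.* We claim that, for a small $c_0=c_0(\alpha,\nu)$, the condition $\|z\|_H\le c_0L_n$ implies

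$$|\zeta^+-\phi_n\xi^+|\le\phi_nL_{n+1},\qquad|g_\xi+\phi_ng_\zeta|\le4\phi_nL_{n+1}.\tag{25}$$

Perform step (23) with the first $n$ terms of (22) replaced by the indicator of the strip $|\zeta-\phi_n\xi|\le\phi_nL_{n+1}$. The modified function is minimized at $0$. Its proximal map is nonexpansive, so $\|(\xi^+,\zeta^+)\|+\|g\|\le C\|z\|_H\le L_n/4$.

Write $g=v(-\phi_n,1)+e$, where the first vector is in the normal cone of the strip and $e$ is a subgradient of the tail of (22). Then $|e_\zeta|\le2L_{n+1}$ and $|e_\xi|\le2\phi_nL_{n+1}$. This gives (25) for the modified step.

It also gives $|v|\le L_n$, so $v(-\phi_n,1)$ is a subgradient of the $n$th term of (22). For $j<n$,

$$|\zeta^+-\phi_j\xi^+|\le\phi_j(L_{n+1}+|\xi^+|)\le\phi_jL_{j+1},$$

so $0$ is a subgradient of the $j$th term. Thus $g\in\partial f(\xi^+,\zeta^+)$, and the modified step is the true step. This proves the claim.

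Let $s$ be the length of this step. From (23) and (25) we obtain

$$|\zeta^+|+|\xi^+-\xi|+|y^+-y|\le C\phi_n(\|z\|_H+L_{n+1}),\tag{26}$$

$$\langle g,(\xi^+,\zeta^+)\rangle=g_\zeta(\zeta^+-\phi_n\xi^+)+(g_\xi+\phi_ng_\zeta)\xi^+\le C\phi_n^2L_n^2,\tag{27}$$

$$\phi_n\|z\|_H\le C(s+\phi_nL_{n+1}).\tag{28}$$

For (28), observe that $|\zeta|$, $|\zeta^+|$, $|g_\xi|$, and $|y-g_\zeta|$ are at most $Cs$, and use (25) to bound $\phi_n|\xi^+|$ and $\phi_n|g_\zeta|$.

*Step 2: every scale is visited.* Start with $\zeta^0=0$ and $\|z^0\|_H=c_0$. If $z^k\ne0$, apply (26) with the index $n$ for which $c_0L_{n+1}<\|z^k\|_H\le c_0L_n$. This gives

$$|\zeta^{k+1}|\le C\phi_1\|z^k\|_H,\qquad s_k\le C\phi_1\|z^k\|_H+C|\zeta^k| .$$

For small $\phi_1$, induction yields $\|z^{k+1}\|_H\ge\frac12\|z^k\|_H$ for all $k$.

Moreover, $z^k\to0$. Indeed, the run is bounded, $s_k\to0$, and the map (23) is continuous, so every cluster point is a fixed point. At a fixed point, $\zeta=0$ and $(0,y)\in\partial f(\xi,0)$. Thus $\xi$ minimizes $f(\cdot,0)$, which forces $\xi=0$. Finally, $\partial f(0)=\{0\}$, because each partial sum of (22) vanishes near $0$ and the Lipschitz constants of the tails tend to zero.

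*Step 3: every scale is left slowly.* Let $k_n$ be the first index with $\|z^{k_n}\|_H\le c_0L_n$. By Step 2, $\|z^{k_n+1}\|_H\ge c_0L_n/4$. For $k>k_n$, using (26) at steps $k-1$ and $k$ gives $s_k\le C\phi_nL_n$.

Compare the run with $w^*$ in (6). Both inner products equal the one in (27), so

$$\|z^k\|_H^2-\|z^{k+1}\|_H^2\le C\phi_n^2L_n^2\qquad(k>k_n).$$

Hence $\|z^k\|_H\ge c_0L_n/8$ at $k=k_n+1+\lfloor c\phi_n^{-2}\rfloor$. For small $\phi_1$, (28) gives $s_k\ge c\phi_nL_n=c\phi_1\cdots\phi_n$ at this index. Monotonicity of $s_k$ proves (24). □

### 3.2. Optimality of the Density and the Exponent

**Theorem 3** (sharpness). *Fix $\ell\ge2$ and parameters as in Algorithm 1. Each of the following holds for some starting point and some problem (1) with $\ell$ constraints, convex Lipschitz objectives, matrices $A_i$ of full column rank, and a saddle point.*

*(i) For a given $p>1$, $\underline d(\mathcal T_p)\le p^{-m}$.*

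*(ii) $\inf_{t\ge1}t^{\overline p_m}s_t^2>0$. In particular, $\mathcal T_p$ is finite for every $p>\overline p_m$.*

*Proof.* Let $\omega_1\le\omega_2\le\cdots$ with $\omega_1$ large. Take the product of $m$ copies of Example 1, and give the $j$th copy the sequence

$$(\phi_1,\phi_2,\phi_3,\dots)=(e^{-\omega_j/2},e^{-\omega_{j+m}/2},e^{-\omega_{j+2m}/2},\dots).$$

If $\ell$ is odd, append a zero constraint. The copies evolve independently and their squared residuals add. By Lemma 6,

$$s_t^2\ge c\exp(-\omega_n-\omega_{n-m}-\omega_{n-2m}-\cdots)\qquad(t\le ce^{\omega_n}),\tag{29}$$

where the sum runs over positive indices.

(i) Choose $\omega_{im+j}=B_ip^j$ for $i\ge0$ and $1\le j\le m$. Here $B_0$ is large, $B_{i+1}\ge p^mB_i$, and $B_{i+1}/B_i\to\infty$. For $n=im+j$, the sum in (29) is $B_i(p^j+o(1))$ as $i\to\infty$. Thus $t\notin\mathcal T_p$ whenever

$$p^{j-1}+o(1)\le\frac{\ln t}{B_i}\le p^j-o(1)$$

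for some $1\le j\le m$. Taking $\ln N=B_ip^m$ in the definition of $\underline d$ proves (i).

(ii) Choose $\omega_n=Bq^n$ with $q=(m+1)^{1/m}$ and $B$ large. The sum in (29) is at most

$$\frac{q\,\omega_{n-1}}{1-q^{-m}}=\overline p_m\,\omega_{n-1}.$$

Apply (29) on each range $ce^{\omega_{n-1}}<t\le ce^{\omega_n}$. The finitely many earlier residuals are positive, so (ii) follows. □

**Remark 3.** Let $p_\ell^*$ be the supremum of those $p$ for which $\mathcal T_p$ is infinite for every run of Algorithm 1 on every problem with $\ell$ constraints satisfying Assumption 1. Theorems 2 and 3 give $\underline p_m\le p_\ell^*\le\overline p_m$. At $p=\underline p_m$,

$$2-p\le\max_{q\ge0}q^m(p-q)=p\,(p/\overline p_m)^m .$$

Since $p\le\overline p_m=1+O(m^{-1}\ln m)$, it follows that $\overline p_m-\underline p_m=O(m^{-2}\ln m)$. Therefore

$$p_\ell^*=1+\frac{\ln m+1}m+O\Big(\frac{\ln^2m}{m^2}\Big)\qquad(m\to\infty).$$

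## 4. Conclusion

For every two-block convex program with a saddle point and every $0<\alpha<2\min\{1,\nu\}$, the nonergodic $O(1/t)$ rate of the PSALM improves by a power on most logarithmic time scales. When $p>1$ and $(p-1)(1+p^m)\le1$, the smallest possible lower logarithmic density of the iterations with rate $t^{-p}$ is exactly $p^{-m}$, where $m=\lfloor\ell/2\rfloor$. The gain in the exponent shrinks as $\ell$ grows, and Theorem 3 shows that this is unavoidable.

Two questions remain open. We have located $p_\ell^*$ only between $\underline p_m$ and $\overline p_m$, and these are not close for small $\ell$. Also, Lemma 1 requires $\alpha<2$, so the larger dual steps allowed by [8] need a different argument.
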